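\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{The proof of #1.}}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf A short proof of asymptotic normality for Poisson-subsampled\\ generalized estimating equations in growing dimension}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Generalized estimating equations can be fitted to a large longitudinal dataset through a Poisson subsample of expected size $r$. According to the main theorem of Li, Zhang and Yuan (2025), the resulting estimator of $p$ coefficients is asymptotically normal when $p^3/r\to0$. We give a short, self-contained proof. The regression parameter and the working correlation are expanded together in one Taylor formula, whose coefficients are all controlled by one variance bound. Brouwer's theorem then gives the root, its rate and its linear representation in a single step. Normalized by the covariance of the score, as in the original argument, the theorem holds with the original growth condition and $2+\delta$ moments, for every $\delta>0$. The original statement displays a random matrix in place of this covariance. We prove that version when third moments are bounded, and show that it is false in general for every $\delta<1/2$.
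\end{abstract}

\noindent\textbf{Keywords:} generalized estimating equations; Poisson subsampling; diverging dimension; asymptotic normality

\section{Introduction}

Repeated measurements on one individual are correlated, and their joint law is seldom known. The generalized estimating equations (GEE) of Liang \& Zeger (1986) avoid specifying this law by means of a working correlation matrix. Xie \& Yang (2003) and Balan \& Schiopu-Kratina (2005) built the large-sample theory for a fixed number $p$ of covariates. Wang (2011) let $p$ grow with the number $n$ of individuals, obtaining a consistent root when $p^2/n\to0$ and asymptotic normality when $p^3/n\to0$.

When $n$ is very large, the equations can be solved on a weighted subsample. Wang et al.\ (2018) studied optimal subsampling for logistic regression, and Yu et al.\ (2022) studied Poisson subsampling for quasi-likelihood. Li, Zhang \& Yuan (2025), cited below as LZY, carried the results of Wang (2011) over to a Poisson subsample of expected size $r$. Their main result is the asymptotic normality in their Theorem 2.2, which rests on the rate in their Theorem 2.1. Following Wang (2011), they compare the scores and the Jacobians formed with the estimated and the limiting working correlation, split the Jacobian into three matrices, and bound each uniformly on a ball. Consistency and normality then receive separate expansions. This takes six lemmas, two of which are referred to earlier papers.

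Several general methods for estimating equations are also available. Portnoy (1984) located roots in growing dimension through a consequence of Brouwer's theorem. Yuan \& Jennrich (1998), Jacod \& S{\o}rensen (2018) and Kuchibhotla (2018) showed that a Newton-type map is a contraction, which requires control of the Jacobian throughout a ball. Gauss \& Nagler (2024) reached weak growth conditions by matrix envelopes, matrix concentration and chaining. We borrow the Newton-type map, the use of Brouwer's theorem and the idea of a matrix envelope from these works. We also use the observation of Liang \& Zeger (1986) that the derivative of the score in the correlation parameter has mean zero.

This paper makes two contributions. (i) We shorten the proof to two elementary lemmas and Lyapunov's theorem. The inverse working correlation is treated as $m^2$ further coordinates of the parameter, where $m$ is the cluster size, so it needs no comparison lemmas. The Jacobian is used at one point only, and only its mean is computed. On a ball of radius $r^{-1/4}$ the Taylor remainder is of no larger order than the score, so a single inequality gives existence, the rate and the linear representation. (ii) We show by examples that the printed statements of LZY need qualification as to the choice of root, the normalizing matrix, and the dependence of the sampling probabilities on the responses. The examples play no part in the proof.

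Section 2 gives the model, the conditions and the theorems. Section 3 compares them with the printed statements. The theorems are proved in the Appendix.

\section{Poisson subsampling for generalized estimating equations}

\subsection{Generalized estimating equations}

Individual $i=1,\dots,n$ has a response $Y_i\in\mathbb R^m$ and a nonrandom covariate matrix $X_i=(x_{i1},\dots,x_{im})^T\in\mathbb R^{m\times p}$. The $Y_i$ are independent, $m$ is fixed, and $p=p_n$ may diverge. For a known, three times differentiable function $\mu$, put
\[
\mu_i(\beta)=\big(\mu(x_{ij}^T\beta)\big)_{j\le m},\qquad
A_i(\beta)=\diag\big(\dot\mu(x_{ij}^T\beta)\big)_{j\le m},
\]
and $\eps_i(\beta)=A_i^{-1/2}(\beta)\{Y_i-\mu_i(\beta)\}$. An omitted argument means the true value $\beta_0$. The model states that $E\eps_i=0$ and $\operatorname{cov}(\eps_i)=\phi R_0$, where $\phi>0$ is a constant and $R_0$ is the true correlation matrix.

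We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\succeq$ for the positive semidefinite order. The letter $C$ denotes positive constants that do not depend on $i$ or $n$.

\subsection{The subsampling estimator}

Given the responses and the probabilities $\pi_i\in(0,1]$, draw independent indicators $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$. Let $r=\sum_iE\pi_i\le n$ be the expected subsample size, and let $w_i=\delta_i/(n\pi_i)$. With an estimated working correlation matrix $\tilde R$, the estimator $\tilde\beta$ is a root of
\[
S_r(\beta)=\sum_{i=1}^n w_iX_i^TA_i^{1/2}(\beta)\tilde R^{-1}\eps_i(\beta).
\]
The conditions are numbered as in LZY.
\begin{itemize}
\item[(C1)] $\max_{i,j}\|x_{ij}\|=O(\sqrt p)$.
\item[(C2)] $\beta_0$ lies in a compact parameter set $\mathcal B$, and its distance $d_n$ from the complement of $\mathcal B$ satisfies $d_n/\sqrt{p/r}\to\infty$.
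\item[(C3)] The eigenvalues of $n^{-1}\sum_iX_i^TX_i$ and of $rn^{-2}\sum_i\pi_i^{-1}X_i^TX_i$ lie in $[C^{-1},C]$.
\item[(C4)] $\|\tilde R^{-1}-\bar R^{-1}\|=O_p(\sqrt{p/r})$ for a nonrandom symmetric matrix $\bar R$, possibly different from $R_0$. The eigenvalues of $\bar R$ and $R_0$ lie in $[C^{-1},C]$.
\item[(C5)] $E\|\eps_i\|^{2+\delta}\le C$ for some $\delta>0$. Without loss of generality, $\delta\le1$.
\item[(C6)] $C^{-1}\le\dot\mu(x_{ij}^T\beta_0)\le C$, and $|\ddot\mu(x_{ij}^T\beta)|+|\dddot\mu(x_{ij}^T\beta)|\le C$ for $\beta\in\mathcal B$.
\item[(C7)] $\max_i(n\pi_i)^{-1}=O_p(1/r)$.
\end{itemize}

Two requirements that LZY use without listing them are written out here. Condition (C2) says that $\mathcal B$ eventually contains the balls of radius $\Delta\sqrt{p/r}$, $\Delta>0$, on which their proofs take place. The two bounds on $\dot\mu$ in (C6) are used in their proofs of Lemma A.5 and Theorem 2.1. Both requirements have counterparts in condition (A2) of Wang (2011).

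Put $g_i=X_i^TA_i^{1/2}\bar R^{-1}\eps_i$ and
\[
\bar S_r=\sum_{i=1}^nw_ig_i,\qquad
\bar H_n=\frac1n\sum_{i=1}^nX_i^TA_i^{1/2}\bar R^{-1}A_i^{1/2}X_i,\qquad
\bar M_r=\frac1{n^2}\sum_{i=1}^n\frac{g_ig_i^T}{\pi_i}.
\]
Finally, let $\rho=\min(d_n,r^{-1/4})$. If $p^2/r\to0$, then $\sqrt{p/r}=o(\rho)$.

\begin{theorem}\label{t1}
Assume (C1)--(C7) and $p^2/r\to0$. With probability tending to one, $S_r$ has a root in the ball $\|\beta-\beta_0\|\le\rho$. Uniformly over all roots $\tilde\beta$ in this ball,
\begin{equation}\label{rep}
\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/r}),\qquad
\|\bar H_n(\tilde\beta-\beta_0)-\bar S_r\|=O_p(p^{3/2}/r).
\end{equation}
\end{theorem}

In Theorem \ref{t1} the $\pi_i$ may depend on the responses in any way. For the limit law we need the summands of $\bar S_r$ to be independent, as does Lemma A.7 of LZY.

\begin{theorem}\label{t2}
Assume (C1)--(C7) and $p^3/r\to0$. Let the $\pi_i$ be nonrandom or, more generally, let $\pi_i=\pi_i(Y_i)$, with (C3) and the bound $(n\pi_i)^{-1}\le C/r$ valid for all values of the responses. Let $\tilde\beta$ be any measurable choice of root in Theorem \ref{t1}, and let $c_n\in\mathbb R^p$ be nonrandom unit vectors.
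\begin{itemize}
\item[(i)] With $V_r=\operatorname{cov}(\bar S_r)=E\bar M_r$,
\[
c_n^TV_r^{-1/2}\bar H_n(\tilde\beta-\beta_0)\xrightarrow{d}N(0,1).
\]
\item[(ii)] If $p^{2+\delta}=o(n^\delta)$, which is automatic when $\delta=1$, then also
\[
T_n:=c_n^T\bar M_r^{-1/2}\bar H_n(\tilde\beta-\beta_0)\xrightarrow{d}N(0,1).
\]
\end{itemize}
\end{theorem}

Any sequence of roots with error $O_p(\sqrt{p/r})$ lies in the ball of Theorem \ref{t1} with probability tending to one. Theorem \ref{t2} therefore covers every root to which the argument of LZY applies.

\section{Scope of the theorems}

\subsection{The choice of root}

Theorem 2.1 of LZY speaks of a solution of $S_r(\beta)=0$, and its proof produces a solution near $\beta_0$. The conclusion does not extend to all solutions. Take $p=1$, $m=2$, $\mu=\exp$, $X_i=(2,1)^T$, $\beta_0=0$ and $\mathcal B=[-5,5]$. Let the responses be independent Poisson(1) variables, let $\pi_i=r/n$, and let $\tilde R=\bar R$ have off-diagonal entry $1/2$. With $s=e^{\beta/2}$, the law of large numbers gives
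\[
S_r(\beta)\xrightarrow{p}\tfrac43(1-s^2)\big\{3+2s^2-\tfrac12(3s+s^{-1})\big\}.
\]
The limit is negative at $s=1/8$ and positive at $s=1/2$. Hence, with probability tending to one, there is a second root in $(-6\log2,-2\log2)$.

\subsection{The normalizing matrix}

Theorem 2.2 of LZY is printed with the random matrix $\bar M_r$, whereas their Lemma A.7 uses this matrix as the nonrandom covariance of $\bar S_r$. Their argument thus concerns Theorem \ref{t2}(i). Their later paper on quantile regression (Li, Zhang \& Yuan 2026) also normalizes by a nonrandom matrix. In growing dimension the two normalizations are not interchangeable.

\begin{theorem}\label{t3}
There are sequences of linear models satisfying (C1)--(C7), $p^3/r\to0$ and $r/n\to0$, of each of the following kinds.
\begin{itemize}
\item[(a)] The probabilities are uniform, (C5) holds with any prescribed $\delta\in(0,1/2)$, and $T_n\to-\infty$ in probability.
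\item[(b)] The errors are bounded, $\pi_i$ depends on the responses of other individuals, and $T_n\to+\infty$ in probability.
\end{itemize}
\end{theorem}

These models also satisfy the conditions as printed in LZY, and their root is unique with probability tending to one. So neither the additional hypothesis of Theorem \ref{t2}(ii) nor its restriction on the $\pi_i$ can simply be deleted. We do not claim that they are the weakest possible. In particular, we do not decide whether $p^3/r\to0$ alone suffices in (ii) when $1/2\le\delta<1$. The two-step algorithm of LZY is not treated here.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Two lemmas are needed. Both assume the hypotheses of Theorem \ref{t1}. Write $e_i=1+\|\eps_i\|$, so that $Ee_i^2\le C$.

\begin{lemma}\label{l1}
Let $Z_i$ be vector- or matrix-valued functions of $Y_i$ with $\|Z_i\|\le Ke_i$, where $K=K_n$ is nonrandom. Then
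\[
\Big\|\sum_iw_iZ_i-\frac1n\sum_iEZ_i\Big\|=O_p(K/\sqrt r).
\]
\end{lemma}

\pf{Lemma \ref{l1}}
The difference equals $\sum_i(w_i-n^{-1})Z_i+n^{-1}\sum_i(Z_i-EZ_i)$. Given the responses and the probabilities, the first sum has independent centred terms, so its conditional mean squared norm is at most
\[
\sum_i\frac{\|Z_i\|^2}{n^2\pi_i}\le K^2\max_i\frac1{n\pi_i}\cdot\frac1n\sum_ie_i^2=O_p(K^2/r).
\]
The second sum has mean squared norm at most $CK^2/n\le CK^2/r$. Apply Chebyshev's inequality to each.\done

\begin{lemma}\label{l2}
Uniformly over $\|u\|\le\rho$,
\[
\|S_r(\beta_0+u)-\bar S_r+\bar H_nu\|\le O_p(1)\,\sqrt p\,\big(\|u\|^2+p/r\big).
\]
\end{lemma}

\pf{Lemma \ref{l2}}
For $t\in\mathbb R^m$, let $\mu_i[t]$ and $A_i[t]$ denote $\mu_i$ and $A_i$ evaluated at the linear predictor $X_i\beta_0+t$. For an $m\times m$ matrix $Q$, viewed as a point of $\mathbb R^{m^2}$, define
\[
\psi_i(t,Q)=A_i[t]^{1/2}(\bar R^{-1}+Q)A_i[t]^{-1/2}(Y_i-\mu_i[t]).
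\]
Put $\theta=(u,\tilde R^{-1}-\bar R^{-1})\in\mathbb R^{p+m^2}$, and let $W_i$ be the block diagonal matrix $\diag(X_i,I_{m^2})$. Then $\|X_i\|\le\|W_i\|\le C\sqrt p$ and
\[
S_r(\beta_0+u)=\sum_iw_iX_i^T\psi_i(W_i\theta),\qquad \bar S_r=\sum_iw_iX_i^T\psi_i(0).
\]

By (C4) we may work on the event $\|\tilde R^{-1}-\bar R^{-1}\|\le1$. For $\|u\|\le\rho$ we have $\|X_iu\|\le C(p^2/r)^{1/4}\to0$. By (C6), for large $n$ the diagonal entries of $A_i[X_iu]$ stay in $[C^{-1},C]$, and $\|Y_i-\mu_i[X_iu]\|\le Ce_i$. Since $\ddot\mu$ and $\dddot\mu$ are bounded at these predictors, the first and second derivatives of $\psi_i$ are at most $Ce_i$ on the segment from $0$ to $W_i\theta$. Taylor's formula gives
\[
\|\psi_i(W_i\theta)-\psi_i(0)-\psi_i'(0)W_i\theta\|\le Ce_i\|W_i\theta\|^2.
\]
Multiplying the remainder by $w_iX_i^T$ and summing, we get
\begin{equation}\label{taylor}
\|S_r(\beta_0+u)-\bar S_r-J\theta\|\le C\sqrt p\;\theta^TG\theta,
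\end{equation}
where $J=\sum_iw_iX_i^T\psi_i'(0)W_i$ and $G=\sum_iw_ie_iW_i^TW_i$ do not involve $\theta$.

In the product rule for $\psi_i'(0)$, every term keeps the centred factor $Y_i-\mu_i[0]$, except the term in which that factor is differentiated. Hence $E\psi_i'(0)=(-A_i^{1/2}\bar R^{-1}A_i^{1/2},\,0)$. Lemma \ref{l1} with $K=Cp$, together with (C3), now yields
\begin{gather*}
\|J-(-\bar H_n,0)\|=O_p(p/\sqrt r),\\
\lambda_{\max}(G)\le C\lambda_{\max}\Big(\frac1n\sum_iW_i^TW_i\Big)+O_p(p/\sqrt r)=O_p(1).
\end{gather*}
By \eqref{taylor}, the quantity to be bounded is at most $O_p(1)\sqrt p\,(\sqrt{p/r}\,\|\theta\|+\|\theta\|^2)$. Finally, $2\sqrt{p/r}\,\|\theta\|\le p/r+\|\theta\|^2$, and $\|\theta\|^2=\|u\|^2+O_p(p/r)$ by (C4).\done

\section*{The proofs of the theorems}

\pf{Theorem \ref{t1}}
By (C3), (C4) and (C6), the eigenvalues of $\bar H_n$ lie in $[C^{-1},C]$. Lemma \ref{l1} with $Z_i=g_i$ gives $\|\bar S_r\|=O_p(\sqrt{p/r})$. The point $\beta_0+u$ is a root exactly when $u$ is a fixed point of the continuous map
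\[
F(u)=u+\bar H_n^{-1}S_r(\beta_0+u).
\]
Since $\rho^2+p/r=O(r^{-1/2})$, Lemma \ref{l2} gives
\[
\sup_{\|u\|\le\rho}\|F(u)\|\le C\|\bar S_r\|+O_p(1)\sqrt p\,(\rho^2+p/r)=O_p(\sqrt{p/r})=o_p(\rho).
\]
With probability tending to one, $F$ therefore maps the closed ball $\|u\|\le\rho$ into itself, and it has a fixed point there by Brouwer's theorem. Every fixed point in the ball satisfies $\|u\|=\|F(u)\|=O_p(\sqrt{p/r})$. Substituting this into Lemma \ref{l2} gives the second bound in \eqref{rep}.\done

\pf{Theorem \ref{t2}(i)}
The vectors $w_ig_i$ are independent and centred, with $w_i\le C/r$ and $E(w_i\mid Y_i)=1/n$. By (C4) and (C6), $Eg_ig_i^T\succeq C^{-1}X_i^TX_i$. Condition (C3) holds for all values of the responses, and hence also with $\pi_i^+=\sup_y\pi_i(y)$ in place of $\pi_i$. Thus
\begin{equation}\label{lower}
V_r\succeq\frac1{n^2}\sum_i\frac{Eg_ig_i^T}{\pi_i^+}\succeq\frac{1}{Cr}I_p .
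\end{equation}
So $a=V_r^{-1/2}c_n$ satisfies $\|a\|\le C\sqrt r$, and \eqref{rep} gives
\[
a^T\bar H_n(\tilde\beta-\beta_0)=\sum_iw_ia^Tg_i+O_p(\sqrt{p^3/r}).
\]
The sum has variance one. Since $|a^Tg_i|\le C\|X_ia\|\|\eps_i\|$, conditions (C1), (C3) and (C5) give
\[
\sum_iE|w_ia^Tg_i|^{2+\delta}
\le\frac{C}{r^{1+\delta}}\max_i\|X_ia\|^\delta\cdot\frac1n\sum_i\|X_ia\|^2
\le C(p/r)^{\delta/2}\to0.
\]
Lyapunov's central limit theorem and Slutsky's lemma complete the proof.\done

\pf{Theorem \ref{t2}(ii)}
Put $N=r\bar M_r$, $\Sigma=EN=rV_r$, $q=1+\delta/2$ and $\tau=n^{1/q-1}$. The hypothesis says that $p\tau\to0$. For independent random elements $Z_i$ of a Euclidean space, symmetrization by random signs and Jensen's inequality give an inequality of the type of von Bahr \& Esseen (1965):
\[
E\Big\|\sum_i(Z_i-EZ_i)\Big\|^q\le2^qE\Big(\sum_i\|Z_i\|^2\Big)^{q/2}\le2^q\sum_iE\|Z_i\|^q.
\]
The $i$th summand of $N$ has norm at most $Cp\|\eps_i\|^2/n$. Its product with a nonrandom vector $v$ has norm at most $C\sqrt p\,\|X_iv\|\|\eps_i\|^2/n$, and $n^{-1}\sum_i\|X_iv\|^q\le C\|v\|^q$ by (C3). Therefore
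\begin{equation}\label{fluct}
E\|N-\Sigma\|\le Cp\tau,\qquad E\|(N-\Sigma)v\|\le C\sqrt p\,\tau\|v\|.
\end{equation}
By \eqref{lower} and the first bound, $N\succeq C^{-1}I$ with probability tending to one. On this event, the formula $x^{-1/2}=(2/\pi)\int_0^\infty(x+s^2)^{-1}ds$ yields
\begin{align*}
\|(N^{-1/2}-\Sigma^{-1/2})c_n\|
&=\frac2\pi\Big\|\int_0^\infty(N+s^2I)^{-1}(\Sigma-N)(\Sigma+s^2I)^{-1}c_n\,ds\Big\|\\
&\le C\int_0^\infty\|(N-\Sigma)(\Sigma+s^2I)^{-1}c_n\|\,ds.
\end{align*}
By \eqref{lower} and the second bound in \eqref{fluct}, the last integral has mean at most $C\sqrt p\,\tau$. Since $\sqrt r\,\|\bar H_n(\tilde\beta-\beta_0)\|=O_p(\sqrt p)$, the statistics in (i) and (ii) differ by $O_p(p\tau)=o_p(1)$.\done

\pf{Theorem \ref{t3}}
Let $p\to\infty$ through even integers, and put $\ell=\lceil\log p\rceil$, $k=p^2\ell^2$ and $n=pk$. Take $m=1$, $\mu(\eta)=\eta$, $\tilde R=\bar R=1$, $\beta_0=0$ and $\mathcal B=\{\|\beta\|\le p^{-1/2}\}$. Divide the individuals into $p$ groups of size $k$. In group $j$, the covariate is $\sqrt p$ times the $j$th coordinate vector. Then $\bar H_n=I$ and $|X_i\beta|\le1$ on $\mathcal B$. Let $c_n=p^{-1/2}(1,\dots,1)^T$.

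In both constructions below, $1/\ell\le\pi_i\le4/\ell$, so $r$ has order $p^3\ell$. The growth conditions and all of (C1)--(C7) except (C5) follow at once. In both we shall also have $r\bar M_r\succeq C^{-1}I$. By \eqref{rep}, it is then enough to study $T=c_n^T\bar M_r^{-1/2}\bar S_r=T_n+o_p(1)$.

(a) Let $\pi_i=1/\ell$, $L=p\ell^2$ and $\alpha=L^{-2-\delta}$. Let the $\xi_i$ be independent, equal to $L$ with probability $\alpha$ and to $\pm1$ with probabilities $(1-\alpha\mp L\alpha)/2$. They have mean zero and variance $\sigma^2\to1$, and $E|\xi_i|^{2+\delta}\le2$. Set $Y_i=\xi_i/\sigma$, so that (C5) holds. Let $s_j^2\ge1$ be the average of $\xi_i^2$ over group $j$, and let $j(i)$ be the group of individual $i$. Then
\[
r\bar M_r=\sigma^{-2}\diag(s_j^2),\qquad T=r^{-1/2}\sum_i\delta_i\xi_i/s_{j(i)}.
\]
Put $b=\sqrt r\,L\alpha=p^{1/2-\delta}\ell^{-3/2-2\delta}$, which tends to infinity. Call $i$ an outlier if $\xi_i=L$. Since $\xi_i/s_{j(i)}\le\sqrt k$, the outliers contribute to $T$ a nonnegative amount with mean at most $\sqrt{rk}\,\alpha=b/\ell$. This contribution is $o_p(b)$.

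Now condition on the set of outliers, which fixes every $s_j$. The remaining terms of $T$ are independent, their variances sum to at most one, and the $i$th has mean $-b/\{n(1-\alpha)s_{j(i)}\}$. The expected proportion of groups containing an outlier is at most $k\alpha\to0$, and $s_j=1$ in all other groups. The conditional means therefore sum to $-b\{1+o_p(1)\}$. Hence $T/b\to-1$ in probability.

(b) Let the $Y_i$ be independent symmetric signs, and let $z_j$ be $k^{-1/2}$ times their sum over group $j$. Arrange the groups in fixed pairs. In each pair, use the probability $4/\ell$ in the group with the larger $z_j$ (the first group in case of a tie), and $1/\ell$ in the other. Then $\sum_i\pi_i=r=5n/(2\ell)$, and $\bar M_r$ is diagonal, with entries $\ell/(4n)$ and $\ell/n$ respectively. Given the responses, $T$ has variance at most one and mean
\[
\sqrt{p/\ell}\cdot\frac1p\sum_{\text{pairs }\{j,j'\}}\big\{z_j+z_{j'}+\max(z_j,z_{j'})\big\}.
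\]
The $p/2$ summands are independent and have bounded variance. By the central limit theorem and uniform integrability, their common mean $E|z_j-z_{j'}|/2$ has a positive limit. Since $p/\ell\to\infty$, Chebyshev's inequality shows that $T\to+\infty$ in probability.\done

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Balan, R. M. \& Schiopu-Kratina, I. (2005). Asymptotic results with generalized estimating equations for longitudinal data. \emph{Ann. Statist.} 33, 522--541.
\item Gauss, J. \& Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395.
\item Jacod, J. \& S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Stat. Inference Stoch. Process.} 21, 415--434.
\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
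\item Li, C., Zhang, J. \& Yuan, X. (2025). Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. arXiv:2508.20803.
\item Li, C., Zhang, J. \& Yuan, X. (2026). Optimal Poisson subsampling for quantile regression with large-scale longitudinal data. arXiv:2606.23363.
\item Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. \emph{Ann. Statist.} 12, 1298--1309.
\item von Bahr, B. \& Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\item Wang, H., Zhu, R. \& Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113, 829--844.
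\item Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Ann. Statist.} 39, 389--417.
\item Yu, J., Wang, H., Ai, M. \& Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. \emph{J. Amer. Statist. Assoc.} 117, 265--276.
\item Yuan, K.-H. \& Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. \emph{J. Multivariate Anal.} 65, 245--260.
\end{list}

\end{document}
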